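\documentclass[11pt]{article}

\usepackage{amsmath,latexsym,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\renewcommand{\baselinestretch}{1.1}
\def\R{{\mathbb R}}
\def\p{{\mathbb P}}
\def\E{{\mathbb E}}
\def\V{{\mathbb V}}
\def\Beweis{\footnotesize}
\def\EndProof{\hfill {\scriptsize $\Box$}}
\def\ba{\boldsymbol{a}}
\def\bA{\boldsymbol{A}}
\def\bc{\boldsymbol{c}}
\def\be{\boldsymbol{e}}
\def\bu{\boldsymbol{u}}
\def\bx{\boldsymbol{x}}
\def\bX{\boldsymbol{X}}
\def\by{\boldsymbol{y}}
\def\bY{\boldsymbol{Y}}
\def\bbeta{\boldsymbol{\beta}}
\def\hmu{\widehat{\mu}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{trace}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ass}[theo]{Model Assumptions}
\numberwithin{equation}{section}

\begin{document}
\title{{\sc The Balance Property under No-Sabotage:\\
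Tariff Classes and the Capacity\\ of a Risk Sharing Pool}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A regression fit with the balance property defines an ex-post risk sharing rule that learns the tariff from the losses it allocates. Risk sharing theory also asks for no-sabotage: no contribution may fall when a loss increases. We study all rules, linear or not, that have both properties. The losses are independent and follow a generalized linear model (GLM) with unit weights, and the error is the variance-scaled squared error averaged over a Gaussian prior. Under growth and boundedness conditions, we prove finite sample bounds for every portfolio, with constants that do not depend on the number of covariates. They show that the error can tend to zero if and only if it can do so by equal sharing within tariff classes. For a fixed number $K$ of large tariff cells, the optimal total error tends to $K$, however few parameters the GLM has. For $n$ members and $m$ i.i.d.~categorical rating factors, with $m$ proportional to $\log n$ and an isotropic prior on the effects, we find an exact capacity: the true tariff can be charged asymptotically if and only if the entropy of one factor is at most $\lim (\log n)/m$. Beyond this threshold, a mutual information formula gives the exact amount by which the tariff has to be flattened.
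\end{abstract}

\section{Introduction}
\label{sec: Introduction}
The {\it balance property} asks that fitted prices add up to the observed total loss. It goes back to credibility theory, see B\"uhlmann--Gisler \cite{BG}, and to generalized linear models (GLMs) with canonical links, see Nelder--Wedderburn \cite{Nelder}. For other links, Lindholm--W\"uthrich \cite{LW} compared two balance corrections, and W\"uthrich \cite{W} proved that constrained maximum likelihood estimation (MLE) is asymptotically at least as accurate as both. Denuit et al.~\cite{DRW} added a fourth correction, motivated by conditional mean risk sharing.

W\"uthrich \cite[Section 6]{W} also observed that a balanced fit is a risk sharing rule. This addresses a real gap. The conditional mean rule of Denuit--Dhaene \cite{DD}, the risk elimination results of Denuit--Robert \cite{DR} and the linear rules of Yang--Wei \cite{YW} and Denuit et al.~\cite{DFR} need the distributions or the moments of the losses as an input. A balanced GLM only needs the rating factors, and it seems to let a heterogeneous pool diversify at the cost of a few estimated parameters.

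A sharing rule, however, is a contract among the people who generate the data. A standard requirement on it is {\it no-sabotage}, meaning that nobody profits from an additional loss; see Carlier--Dana \cite{CD} and Denuit et al.~\cite{DDR}. Balanced GLM fits can violate this by a margin that does not vanish in large pools. This paper asks whether any other rule can avoid this defect and keep the benefit of the regression model. We obtain the following answers, under Model Assumptions \ref{model} and over all sabotage-free rules.
\begin{itemize}
\item For every portfolio, a rule with error $R$ per member yields a classification of the $n$ members into $O(nR)$ tariff classes of heterogeneity $O(\sqrt{R})$. Therefore, a vanishing error is possible only if plain tariff classes already achieve it; see Theorem \ref{theo classes}.
\item An actuarially fair rule cannot transfer anything between tariff cells. Without fairness, and with a fixed number $K$ of large cells, the optimal total error tends to $K$, on the scale on which the MLE with $q$ covariates has the value $q+1$; see Theorem \ref{theo cells}.
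\item With many i.i.d.~categorical rating factors and an isotropic prior, a pool of size $n$ has capacity $\log n$. A tariff that is flattened by a weight $\gamma$ can be charged asymptotically if and only if the mutual information that it retains about the rating factors does not exceed this capacity; see Theorem \ref{theo capacity}.
\item For equally frequent levels we compute the limit of the optimal error beyond the capacity. The result is exact for Gaussian losses. For log-link Tweedie models it holds up to a remainder that is small if the claim level is vague and single policies carry little information; see Theorem \ref{theo optimal}.
\end{itemize}
Thus, with equally frequent binary rating factors, a sabotage-free pool can handle about $\log_2 n$ of them, whereas the balanced least squares fit of Gaussian losses can handle any number $o(n)$. We are not aware of earlier lower bounds for sabotage-free rules with an unknown tariff. Kazlauskaite \cite{Kaz} also works with an unknown loss distribution, but with the different aim of certifying a selected allocation on calibration data.

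Our proofs use ideas from several fields. Monotone maps that preserve the total were studied by Crandall--Tartar \cite{CT}. That monotonicity limits accuracy is known for difference schemes, see Harten et al.~\cite{HHL}, and for nonparametric smoothers at boundary points, see Hall--M\"uller \cite{HM}. Our reduction of a nonlinear rule to a matrix starts from the integration by parts behind the van Trees inequality; see Gill--Levit \cite{GL}. The classes are built by the facility location method of Mettu--Plaxton \cite{MP} and B\u{a}doiu et al.~\cite{BCIS}. The rule attaining the capacity uses the soft covering argument of Wyner \cite{Wyner} and Han--Verd\'u \cite{HV}.

\section{The balance property and no-sabotage}
Consider a pool of $n$ members with covariates $\bX_i \in \{1\}\times \R^q$, unit case weights and losses $\bY=(Y_1,\ldots,Y_n)^\top$ taking values in ${\cal Y}^n$, where ${\cal Y}\subset \R$. The covariates are known when the rule is agreed, and the rule may depend on them in any way. Members with identical covariates form a {\it tariff cell}.

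\begin{defi}[sabotage-free rule]\label{def rule}
A risk sharing rule is a map $\hmu:{\cal Y}^n\to \R^n$ with the balance property
\begin{equation}\label{balance}
\sum_{i=1}^n \hmu_i(\by)=\sum_{i=1}^n y_i \qquad \text{ for all $\by\in{\cal Y}^n$.}
\end{equation}
It is sabotage-free if every contribution $\hmu_i(\by)$ is non-decreasing in every loss $y_j$.
\end{defi}
For rules that only depend on the total loss, this is the usual no-sabotage condition. An increase of one loss is split into non-negative parts by a sabotage-free rule. Changing one loss at a time therefore gives, as in \cite{CT},
\begin{equation}\label{Lipschitz}
\|\hmu(\by)-\hmu(\by')\|_1\le \|\by-\by'\|_1 .
\end{equation}

As an example, take a Poisson GLM with log-link, two binary rating factors and four cells of equal size with total losses $S_{11},S_{12},S_{21},S_{22}$. The link is canonical, so the three corrections compared in \cite{W} all return the MLE. It charges cell $(1,1)$ the amount
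\begin{equation*}
\frac{(S_{11}+S_{12})(S_{11}+S_{21})}{S_{11}+S_{12}+S_{21}+S_{22}} .
\end{equation*}
If the four totals are similar, every additional unit of loss in cell $(2,2)$ lowers the bill of cell $(1,1)$ by about $1/4$, whatever the size of the pool.

\section{Generalized linear models and accuracy}
Given $\bbeta\in\R^{q+1}$, let the losses be independent and belong to one member of the exponential dispersion family (EDF), with support ${\cal Y}$, dispersion $\varphi$ and variance function $V$. For a link function $g$, set $d(\eta)=(g^{-1})'(\eta)$ and $v(\eta)=\varphi V(g^{-1}(\eta))$. We write
\begin{equation*}
\eta_i=\langle \bbeta,\bX_i\rangle,\qquad \mu_i=\E_{\bbeta}[Y_i]=g^{-1}(\eta_i),\qquad
v_i=\V_{\bbeta}(Y_i)=v(\eta_i),\qquad d_i=d(\eta_i).
\end{equation*}
As in credibility theory, a prior distribution describes the uncertainty about $\bbeta$. The operator $\E$ without index includes the average over this prior. Set $\be_1=(1,0,\ldots,0)^\top$.

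\begin{ass}\label{model}
There is a constant $L<\infty$ such that the following holds.
\begin{itemize}
\item[(A)] The function $g^{-1}$ is continuously differentiable from $\R$ into the open mean parameter space, $d>0$, and $|\log d(\eta)|+|\log v(\eta)|\le L(1+|\eta|)$ for all $\eta\in\R$.
\item[(B)] $\bbeta\sim{\cal N}(\bbeta^0,T)$ with $T$ positive definite, and
\begin{equation*}
\max_i \bX_i^\top T\bX_i\le L,\qquad (\bbeta^0)^\top T^{-1}\bbeta^0\le L,\qquad \be_1^\top T^{-1}\be_1\le L.
\end{equation*}
\end{itemize}
\end{ass}
Condition (A) covers the Poisson, gamma and other Tweedie models with log-link, the logistic model, and the Gaussian model with identity link. Condition (B) says that the linear predictors are of order one and that the intercept is not known in advance. For fixed $q$ and bounded covariates, every non-degenerate Gaussian prior satisfies it. Up to the end of Section \ref{sec: classes}, $c$ and $C$ denote positive constants that only depend on $L$.

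The distance between two members is measured by
\begin{equation*}
\Delta_{ij}=(\bX_i-\bX_j)^\top T(\bX_i-\bX_j)=\V(\eta_i-\eta_j).
\end{equation*}
By (B), each $\eta_i$ is Gaussian with bounded mean and variance, and $(\E[\eta_i-\eta_j])^2\le L\Delta_{ij}$. By (A), every moment of $d_i^{\pm1}$ and $v_i^{\pm 1}$ is bounded in terms of $L$ and its order. Moreover, $|\mu_i-\mu_j|\le |\eta_i-\eta_j|\,e^{L(1+|\eta_i|+|\eta_j|)}$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{moments}
\E\left[(\mu_i-\mu_j)^2/v_k\right]\le C\Delta_{ij}\qquad\text{ for all $i,j,k$.}
\end{equation}

We define the {\it error} of a rule and the optimal error by
\begin{equation}\label{risk}
R(\hmu)=\frac1n\sum_{i=1}^n\E\left[\frac{(\hmu_i(\bY)-\mu_i)^2}{v_i}\right],
\qquad R^*=\inf_{\hmu \text{ sabotage-free}}R(\hmu).
\end{equation}
The error adds the variance that a member still carries to the square of the member's expected cross-subsidy. Staying alone, $\hmu_i=Y_i$, has error $1$. The total error $nR$ is the finite sample counterpart of the criterion $\tr({\cal H}\Sigma)$ of \cite{LW,W}, which is $q+1$ for the MLE. If $\bbeta$ were known, the sabotage-free rule $\mu_i+n^{-1}\sum_j(Y_j-\mu_j)$ would have $nR\le C$.

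The next lemma attaches an allocation matrix to every sabotage-free rule. It lets us treat nonlinear rules without any smoothness or asymptotic linearity assumption.

\begin{lemma}\label{lemma matrix}
Let Model Assumptions \ref{model} hold and let $\hmu$ be sabotage-free. Set $F_i(\bbeta)=\E_{\bbeta}[\hmu_i]$ and $J_{ij}(\bbeta)=\Cov_{\bbeta}(\hmu_i,Y_j)/v_j$.
\begin{itemize}
\item[(a)] For every $\bbeta$ we have
\begin{equation}\label{J properties}
J_{ij}\ge0,\qquad \sum_i J_{ij}=1,\qquad \nabla F_i=\sum_j J_{ij}d_j\bX_j,\qquad
\V_{\bbeta}(\hmu_i)\ge\sum_j J_{ij}^2v_j .
\end{equation}
\item[(b)] Set $\Pi_{ij}=\E[J_{ij}d_j]\ge 0$ and $\bar d_j=\E[d_j]\in[c,C]$, so that $\sum_i\Pi_{ij}=\bar d_j$. Let $t_i(\bbeta)$ be a continuously differentiable target such that $t_i$ and $\nabla t_i$ grow at most exponentially, and set $R_i=\E[(\hmu_i-t_i)^2/v_i]$. For all $\bu\in\R^{q+1}$,
\begin{equation}\label{Pi properties}
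\sum_j\Pi_{ij}^2\le CR_i,\qquad
\Big|\Big\langle \bu,\sum_j\Pi_{ij}\bX_j-\E[\nabla t_i]\Big\rangle\Big|\le C\sqrt{\bu^\top T^{-1}\bu\;R_i}.
\end{equation}
\end{itemize}
\end{lemma}

{\Beweis
{\bf Proof of Lemma \ref{lemma matrix}.}
By \eqref{Lipschitz}, $\hmu_i$ is square integrable. Let $\bY^{(j)}$ be $\bY$ with $Y_j$ replaced by an independent copy $Y_j'$, given $\bbeta$. Then
\begin{equation}\label{copy}
2\Cov_{\bbeta}(\hmu_i,Y_j)=\E_{\bbeta}\left[\big(\hmu_i(\bY)-\hmu_i(\bY^{(j)})\big)(Y_j-Y_j')\right],
\end{equation}
and the integrand is non-negative. The covariance of \eqref{balance} with $Y_j$ gives $\sum_iJ_{ij}=1$. In an exponential family we may differentiate under the integral, and the score is $\sum_j(Y_j-\mu_j)d_j\bX_j/v_j$. This gives the formula for $\nabla F_i$. The last claim of (a) is Bessel's inequality for the orthonormal variables $(Y_j-\mu_j)/\sqrt{v_j}$.

For (b), the Cauchy--Schwarz inequality and (a) give
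\begin{equation*}
\sum_j\Pi_{ij}^2\le\sum_j\E\left[J_{ij}^2v_j/v_i\right]\E\left[d_j^2v_i/v_j\right]
\le C\,\E\left[\V_{\bbeta}(\hmu_i)/v_i\right]\le CR_i .
\end{equation*}
By \eqref{Lipschitz}, (A) and $0\le J_{ij}\le1$, both $F_i$ and $\nabla F_i$ grow at most exponentially. We can therefore integrate by parts against the Gaussian prior:
\begin{equation*}
\big\langle \bu,\E[\nabla (F_i-t_i)]\big\rangle=\E\left[Z\,(F_i-t_i)\right],\qquad
Z=\bu^\top T^{-1}(\bbeta-\bbeta^0)\sim{\cal N}(0,\bu^\top T^{-1}\bu).
\end{equation*}
The square of this quantity is at most $\E[Z^2v_i]\,\E[(F_i-t_i)^2/v_i]\le C\,\bu^\top T^{-1}\bu\,R_i$.
\EndProof}

\section{Tariff classes}
\label{sec: classes}
\subsection{General portfolios}
A {\it classification} ${\cal G}$ is a partition of the members into $|{\cal G}|$ tariff classes. Its {\it heterogeneity} is
\begin{equation*}
D({\cal G})=\frac1n\sum_{G\in{\cal G}}\frac1{|G|}\sum_{i,j\in G}\Delta_{ij}.
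\end{equation*}
The {\it class rule} of ${\cal G}$ charges every member the average loss of the member's class. It is sabotage-free, and it does not fit any regression model.

\begin{theo}\label{theo classes}
Under Model Assumptions \ref{model}, for all $n$, $q$ and $\bX_1,\ldots,\bX_n$,
\begin{equation}\label{two sided}
c\,\min_{\cal G}\left\{\frac{|{\cal G}|}{n}+D({\cal G})^2\right\}
~\le~R^*~\le~
C\,\min_{\cal G}\left\{\frac{|{\cal G}|}{n}+D({\cal G})\right\},
\end{equation}
with constants that only depend on $L$. A class rule satisfies the upper bound. In particular, along any sequence of pools with a common $L$, we have $R^*\to0$ if and only if there are class rules whose errors tend to zero.
\end{theo}

{\bf Discussion of Theorem \ref{theo classes}:}
\begin{itemize}
\item The purpose of a GLM is to price a member by combining the experience of members with different covariates. The theorem says that, under no-sabotage, this cannot produce a law of large numbers unless most members already have many close peers.
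\item Neither exponent of $D({\cal G})$ in \eqref{two sided} can be improved; see the discussion of Theorem \ref{theo optimal}.
\item Let $q$ and the prior be fixed, and let the covariates form a regular grid in $[0,1]^q$. A class of $k\ge2$ grid points has a mean squared distance of order at least $(k/n)^{2/q}$. If $|{\cal G}|\le n/4$, at least half of the members are in classes of size at least $n/(2|{\cal G}|)$, so that $D({\cal G})$ is of order at least $|{\cal G}|^{-2/q}$. Hence, the total error $nR^*$ grows at least like $n^{q/(q+4)}$, although the model has only $q+1$ parameters.
\end{itemize}

The proof needs the following rounding lemma, whose construction follows \cite{MP,BCIS}.

\begin{lemma}\label{lemma rounding}
Let $P$ be a non-negative $n\times n$ matrix with column sums one, and let $\lambda>0$. There is a classification with
\begin{equation*}
\lambda|{\cal G}|+nD({\cal G})\le 24\sum_{i,j}P_{ij}\Delta_{ij}+48\lambda\sum_{i,j}P_{ij}^2 .
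\end{equation*}
\end{lemma}

{\Beweis
{\bf Proof of Lemma \ref{lemma rounding}.}
Set $z_i=T^{1/2}\bX_i$, so that $\Delta_{ij}=|z_i-z_j|^2$. Define $N_j(a)=\{i:\Delta_{ij}\le a\}$ and $a_j=\min\{a>0:a|N_j(a)|\ge\lambda\}$. Put $\zeta_j=\sum_iP_{ij}\Delta_{ij}$ and $\xi_j=\sum_iP_{ij}^2$. By Markov's inequality, column $j$ gives mass at least $1/2$ to $N_j(2\zeta_j)$. The Cauchy--Schwarz inequality then implies $|N_j(2\zeta_j)|\ge1/(4\xi_j)$. Hence
\begin{equation}\label{radius}
a_j\le2\zeta_j+4\lambda\xi_j .
\end{equation}
Go through the members in increasing order of $a_j$. If an existing center is within distance $2\sqrt{a_j}$ of $z_j$, add $j$ to the class of such a center. Otherwise, make $j$ the center of a new class. For a class $G$ with center $k$ and mean $\bar z$ we have
\begin{equation*}
\frac1{|G|}\sum_{i,j\in G}\Delta_{ij}=2\sum_{i\in G}|z_i-\bar z|^2\le2\sum_{i\in G}|z_i-z_k|^2\le8\sum_{i\in G}a_i .
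\end{equation*}
Thus, $nD({\cal G})\le8\sum_ia_i$.

Two different centers $j,k$ satisfy $|z_j-z_k|>\sqrt{a_j}+\sqrt{a_k}$, so their sets $N_j(a_j)$ and $N_k(a_k)$ are disjoint. If $j$ is a center and $i\in N_j(a_j)$, then $a_i\ge a_j/4$. Otherwise, $i$ would have been processed before $j$, and its center would be within distance $2\sqrt{a_i}+\sqrt{a_j}<2\sqrt{a_j}$ of $z_j$. Consequently, $\sum_{i\in N_j(a_j)}a_i\ge\lambda/4$ for every center $j$, and $\lambda|{\cal G}|\le4\sum_ia_i$. Add the two bounds and apply \eqref{radius}.
\EndProof

\medskip

{\bf Proof of Theorem \ref{theo classes}.}
For the class rule and $i\in G$, Jensen's inequality and \eqref{moments} give
\begin{equation*}
\E\left[\frac{(\hmu_i-\mu_i)^2}{v_i}\right]\le\frac1{|G|^2}\sum_{j\in G}\E\left[\frac{v_j}{v_i}\right]
+\frac1{|G|}\sum_{j\in G}\E\left[\frac{(\mu_j-\mu_i)^2}{v_i}\right]
\le\frac{C}{|G|}\Big(1+\sum_{j\in G}\Delta_{ij}\Big).
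\end{equation*}
Averaging over $i$ proves the upper bound.

For the lower bound, take any sabotage-free rule with error $R$. Apply Lemma \ref{lemma matrix} with $t_i=\mu_i$, so that $\E[\nabla t_i]=\bar d_i\bX_i$ and $\sum_iR_i=nR$. Since $\Pi\neq0$, we have $R>0$. Define
\begin{equation*}
\bu_i=(\bX_i^\top T\bX_i)\,\be_1-2T\bX_i .
\end{equation*}
By (B), $\bu_i^\top T^{-1}\bu_i\le C$. Moreover, $\Delta_{ij}=\langle\bu_i,\bX_j\rangle-\langle\bu_j,\bX_j\rangle$. The balance property, in the form $\sum_i\Pi_{ij}=\bar d_j$, and \eqref{Pi properties} now give the key estimate
\begin{equation}\label{transport}
\sum_{i,j}\Pi_{ij}\Delta_{ij}
=\sum_i\Big\langle\bu_i,\sum_j\Pi_{ij}\bX_j-\bar d_i\bX_i\Big\rangle
\le C\sum_i\sqrt{R_i}\le Cn\sqrt R .
\end{equation}
We also have $\sum_{i,j}\Pi_{ij}^2\le CnR$. Lemma \ref{lemma rounding} with $P_{ij}=\Pi_{ij}/\bar d_j$ and $\lambda=R^{-1/2}$ provides a classification with
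\begin{equation}\label{extracted}
|{\cal G}|\le CnR\qquad\text{ and }\qquad D({\cal G})\le C\sqrt R .
\end{equation}
This proves the lower bound. The class rule of this classification has error at most $C(R+\sqrt R)$, which gives the last statement.
\EndProof}

\medskip

A small tolerance for sabotage does not change the conclusion. Suppose that one more unit of any loss lowers the total contribution of any group of members by at most $\varepsilon$. The rule is still Lipschitz, and the negative entries in column $j$ of $\Pi$ have total size at most $\varepsilon\bar d_j$. Apply Lemma \ref{lemma rounding} to the positive part of $\Pi$, with normalized columns and $\lambda=(\sqrt R+\varepsilon)/R$. Since $\Delta_{ij}\le 4L$, this gives \eqref{extracted} with the bound $D({\cal G})\le C(\sqrt R+\varepsilon)$.

\subsection{Tariff cells}
A rule is {\it actuarially fair} if $\E_{\bbeta}[\hmu_i]=\mu_i$ for all $i$ and all $\bbeta$.

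\begin{theo}\label{theo cells}
Let Model Assumptions \ref{model} hold.
\begin{itemize}
\item[(a)] Under an actuarially fair sabotage-free rule, a.s., every tariff cell pays exactly its own total loss. If all covariates are different, then $\hmu_i=Y_i$, a.s., for all $i$.
\item[(b)] Fix the model, the prior and $K$ different covariate values. Let $n\to\infty$, where the pool consists of these $K$ cells and each cell has a positive limiting share. Then $nR^*\to K$, and equal sharing within the cells has $nR=K$.
\end{itemize}
\end{theo}

{\bf Discussion of Theorem \ref{theo cells}:}
\begin{itemize}
\item In W\"uthrich \cite{W}, the regression structure is what excludes the trivial rule $\hmu_i=Y_i$. By (a), fairness and no-sabotage bring this rule back when all covariates are different.
\item Part (b) does not assume fairness, and the prior may be concentrated arbitrarily closely around a given parameter. For ten binary rating factors with all combinations present, the value is $K=1024$, against $q+1=11$ for the MLE.
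\end{itemize}

{\Beweis
{\bf Proof of Theorem \ref{theo cells}.}
(a) Fairness means $F_i=\mu_i$, so the middle term of \eqref{transport} vanishes. Hence, there is a $\bbeta$ with $J_{ij}(\bbeta)=0$ whenever $\bX_i\ne\bX_j$. We work under this parameter; the null sets are the same for all parameters. By \eqref{copy}, $\hmu_i(\bY)=\hmu_i(\bY^{(j)})$, a.s., for every $j$ outside the cell of $i$. Replacing these losses one at a time shows that $\hmu_i$ is a.s.~a function of the losses of its own cell. The cell balances $\sum_{i\in G}(\hmu_i-Y_i)$ are therefore independent. They add up to zero, so their variances vanish, and their means are zero by fairness.

(b) Under equal sharing within the cells, every cell contributes exactly $1$ to $nR$. Consider any sequence of sabotage-free rules with $nR\le K$. For a cell $G$, write $d_G$ for the common value of $d_j$, $j\in G$, and set
\begin{equation*}
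\epsilon_G(\bbeta)=\frac1{|G|}\sum_{j\in G}\sum_{i\notin G}J_{ij}~\in~[0,1].
\end{equation*}
The distances between different cells are bounded away from zero, so \eqref{transport} gives $\E[\epsilon_Gd_G]=O(n^{-1/2})$. Thus, $(\E[\epsilon_G])^2\le\E[\epsilon_Gd_G]\,\E[1/d_G]\to0$. Within a cell all variances $v_i$ agree. Hence, \eqref{J properties} and the Cauchy--Schwarz inequality give
\begin{equation*}
nR\ge\sum_G\E\Big[\sum_{i,j\in G}J_{ij}^2\Big]\ge\sum_G\E\Big[\Big(\frac1{|G|}\sum_{i,j\in G}J_{ij}\Big)^2\Big]
=\sum_G\E\left[(1-\epsilon_G)^2\right]~\to~K .
\end{equation*}
This completes the proof.
\EndProof}

\section{The capacity of a pool}
\label{sec: capacity}
In practice, a tariff often has more cells than the pool has members. We now determine what can be charged in this situation.

Member $i$ has a profile $\bA_i=(A_{i1},\ldots,A_{im})$ of $m$ categorical rating factors. All $A_{ik}$ are i.i.d.~with a fixed strictly positive distribution $\nu$ on $\{1,\ldots,\ell\}$, $\ell\ge2$. Choose contrasts $\bc:\{1,\ldots,\ell\}\to\R^{\ell-1}$ whose components, together with the constant $1$, form an orthonormal basis of $L^2(\nu)$. A profile $\ba$ has covariates
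\begin{equation*}
\bX(\ba)=(1,\bx(\ba)),\qquad\bx(\ba)=(\bc(a_1),\ldots,\bc(a_m))\in\R^q,\qquad q=m(\ell-1),
\end{equation*}
and price $\mu(\ba)=g^{-1}\langle\bbeta,\bX(\ba)\rangle$. This is the usual main effects tariff. Independently of the profiles, let
\begin{equation}\label{isotropic}
\beta_0\sim{\cal N}(b,\sigma^2)\qquad\text{ and }\qquad\beta_1,\ldots,\beta_q\sim{\cal N}(0,\tau^2/q)
\end{equation}
be independent, with fixed $b\in\R$ and $\sigma,\tau>0$. This scaling keeps the spread of the linear predictors of order $\tau$. Condition (B) holds for all profiles with one constant $L$. We assume (A), and we let $n\to\infty$ with
\begin{equation}\label{regime}
\frac{\log n}{m}~\to~\alpha\in(0,\infty).
\end{equation}
From now on, $\E$ and \eqref{risk} also average over the profiles. Constants may depend on the fixed quantities, but not on $n$.

\subsection{Attainable tariffs}
Fix $\gamma\in[0,1]$. Let $\bA_i'$ be obtained from $\bA_i$ by keeping each factor with probability $\gamma$ and otherwise redrawing it from $\nu$, independently of everything else. The {\it flattened tariff} is
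\begin{equation*}
\mu_i^\gamma=\E\left[\left.\mu(\bA_i')\right|\bA_i,\bbeta\right].
\end{equation*}
This is the true tariff for $\gamma=1$ and a flat price for $\gamma=0$. Under the log-link, it replaces every relativity by $\gamma$ times itself plus $1-\gamma$ times the $\nu$-average of the relativities of that factor. We call $\mu^\gamma$ {\it attainable} if there are sabotage-free rules with
\begin{equation}\label{attainable}
\frac1n\sum_{i=1}^n\E\left[(\hmu_i-\mu_i^\gamma)^2/v_i\right]~\to~0 .
\end{equation}
The pair $(A_{ik},A_{ik}')$ has density $k_\gamma$ w.r.t.~$\nu\otimes\nu$ and mutual information $I(\gamma)$, where
\begin{equation*}
k_\gamma(a,a')=1-\gamma+\gamma\,\frac{{\bf 1}_{\{a=a'\}}}{\nu(a)},\qquad
I(\gamma)=\sum_{a,a'}\nu(a)\nu(a')\,k_\gamma(a,a')\log k_\gamma(a,a').
\end{equation*}
The function $I$ is continuous, convex and zero only at $\gamma=0$, hence strictly increasing. Its endpoint $I(1)=-\sum_a\nu(a)\log\nu(a)=H(\nu)$ is the entropy of one rating factor.

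\begin{theo}\label{theo capacity}
Consider i.i.d.~categorical rating factors as above, and assume (A), \eqref{isotropic} and \eqref{regime}. The tariff $\mu^\gamma$ is attainable if and only if
\begin{equation*}
I(\gamma)\le\alpha .
\end{equation*}
In that case it is attained by $\hmu=P\bY$, with a symmetric doubly stochastic matrix $P$ that does not depend on the link, the EDF or the prior. In particular, $R^*\to0$ if and only if $H(\nu)\le\alpha$.
\end{theo}

{\bf Discussion of Theorem \ref{theo capacity}:}
\begin{itemize}
\item To first order, the condition reads $mI(\gamma)\le\log n$. It is the same for all links, loss distributions and dispersions satisfying (A).
\item The obstruction is not a lack of data. For Gaussian losses with identity link, least squares is balanced and has $R\le(q+1)/n$, and here $q$ is only of order $\log n$.
\item For equally frequent binary levels, $2I(\gamma)=(1+\gamma)\log(1+\gamma)+(1-\gamma)\log(1-\gamma)$. Evaluated at $n=10^6$, the asymptotic formula puts the threshold at about $20$ rating factors. For $50$ factors it gives $\gamma\approx0.71$.
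\end{itemize}

{\Beweis
{\bf Proof of Theorem \ref{theo capacity}.}
{\it Necessity.} Assume $I(\gamma)>\alpha$. Choose $\gamma'\in(0,1)$ with
\begin{equation*}
I'=\sum_{a,a'}\nu(a)\nu(a')\,k_\gamma(a,a')\log k_{\gamma'}(a,a')>\alpha .
\end{equation*}
We can take $\gamma'=\gamma$ if $\gamma<1$, and $\gamma'$ close to $1$ otherwise. Fix $\theta\in(\alpha,I')$ and define the bounded function $\iota(\ba,\ba')=m^{-1}\sum_{l=1}^m\log k_{\gamma'}(a_l,a_l')$. For $j\ne i$ we have $\E[e^{m\iota(\bA_i,\bA_j)}]=1$. By Markov's inequality and a union bound,
\begin{equation}\label{isolation}
{\cal E}_i=\left\{\iota(\bA_i,\bA_j)\le\theta\text{ for all $j\ne i$}\right\}
\qquad\text{ satisfies }\qquad\p[{\cal E}_i^c]\le ne^{-m\theta}\to0 .
\end{equation}
The function $\ba'\mapsto\theta-\iota(\bA_i,\ba')$ is additive over the factors. It is therefore itself a linear predictor of the GLM, that is, there is $\bu_i\in\R^{q+1}$ with
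\begin{equation*}
\langle\bu_i,\bX(\ba')\rangle=\theta-\iota(\bA_i,\ba')\qquad\text{ for all $\ba'$.}
\end{equation*}
The intercept of $\bu_i$ is bounded, and its other entries are $O(1/m)$. By \eqref{isotropic}, $\bu_i^\top T^{-1}\bu_i\le C$.

Suppose that \eqref{attainable} holds. Conditionally on the profiles, apply Lemma \ref{lemma matrix} with $t_i=\mu_i^\gamma$. On ${\cal E}_i$, all terms with $j\ne i$ in $\sum_j\Pi_{ij}\langle\bu_i,\bX_j\rangle$ are non-negative, and the term $j=i$ is at least $-C\Pi_{ii}\ge-C\sqrt{R_i}$. Hence, the second bound in \eqref{Pi properties} gives
\begin{equation*}
Z_i:=\big\langle\bu_i,\E[\nabla\mu_i^\gamma\,|\,\bA_i]\big\rangle\ge-C\sqrt{R_i}\qquad\text{ on ${\cal E}_i$.}
\end{equation*}
With $\bar d(\ba)=\E[d(\langle\bbeta,\bX(\ba)\rangle)]\in[c,C]$, the definition of $\mu_i^\gamma$ gives
\begin{equation*}
Z_i=\E\left[\left.\bar d(\bA_i')\big(\theta-\iota(\bA_i,\bA_i')\big)\right|\bA_i\right].
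\end{equation*}
So the $Z_i$ are bounded and identically distributed. Averaging over $i$ and using \eqref{attainable} and \eqref{isolation}, we obtain $\liminf\E[Z_1]\ge0$. On the other hand, $\iota(\bA_1,\bA_1')\to I'$ in $L^1$ by the law of large numbers. Thus, $\limsup\E[Z_1]\le c(\theta-I')<0$, which is a contradiction.

\medskip

{\it Sufficiency for $I(\gamma)<\alpha$.} Fix $\theta\in(I(\gamma),\alpha)$, and let $\Lambda(\ba,\ba')=\prod_{l=1}^mk_\gamma(a_l,a_l')$. By \eqref{regime} and the law of large numbers,
\begin{equation*}
\epsilon_n=\frac{e^{m\theta}}{n-1}\to0\qquad\text{ and }\qquad\delta_n=\p\left[\Lambda(\bA_1,\bA_1')>e^{m\theta}\right]\to0 .
\end{equation*}
Set $M_{ii}=0$ and, for $i\ne j$,
\begin{equation*}
M_{ij}=\frac{\Lambda(\bA_i,\bA_j)}{n-1}\,{\bf 1}_{\{\Lambda(\bA_i,\bA_j)\le e^{m\theta}\}},\qquad
M_{i\bullet}=\sum_jM_{ij},\qquad P_{ij}=\frac{M_{ij}}{\max\{1,M_{i\bullet},M_{j\bullet}\}} .
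\end{equation*}
Complete this by $P_{ii}=1-\sum_{j\ne i}P_{ij}\ge0$. The matrix $P$ is symmetric and doubly stochastic, so $\hmu=P\bY$ is a sabotage-free rule for every realization of the profiles.

Given $(\bA_i,\bbeta)$, the sum $\sum_jM_{ij}\mu_j$ has $n-1$ i.i.d.~terms. Its mean is $\E[\mu(\bA_i'){\bf 1}_{\{\Lambda(\bA_i,\bA_i')\le e^{m\theta}\}}|\bA_i,\bbeta]$, and its variance is at most $\epsilon_n\E[\mu(\bA_i')^2|\bA_i,\bbeta]$. The prior moments of $\mu(\ba)$ are bounded uniformly in $\ba$. Therefore,
\begin{equation}\label{covering}
\E\Big|\sum_jM_{ij}\mu_j-\mu_i^\gamma\Big|\le C(\sqrt{\epsilon_n}+\delta_n)
\qquad\text{ and, likewise, }\qquad\E|M_{i\bullet}-1|\le\sqrt{\epsilon_n}+\delta_n .
\end{equation}
If $M_{ij}>0$, then $0\le M_{ij}-P_{ij}\le M_{ij}[(1-1/M_{i\bullet})_++(1-1/M_{j\bullet})_+]$. Hence $\sum_{i\ne j}(M_{ij}-P_{ij})\le2\sum_i(M_{i\bullet}-1)_+$. Since $\sum_iP_{ii}=\sum_i(1-M_{i\bullet})+\sum_{i\ne j}(M_{ij}-P_{ij})$, we obtain
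\begin{equation*}
\sum_{i,j}|P_{ij}-M_{ij}|\le5\sum_i|M_{i\bullet}-1| .
\end{equation*}
The members are exchangeable, and $P$ and $M$ are independent of $\bbeta$. Together with \eqref{covering}, this shows that $\E[P_{ii}]\to0$ and that the bias $U_i=\sum_jP_{ij}\mu_j-\mu_i^\gamma$ satisfies $\E|U_i|\to0$. The bias is a difference of two convex combinations of prices, so $\E[|U_i|^3/v_i^2]\le C$ by Jensen's inequality. We conclude that
\begin{equation*}
\E\left[\frac{(\hmu_i-\mu_i^\gamma)^2}{v_i}\right]
=\E\Big[\sum_jP_{ij}^2\frac{v_j}{v_i}\Big]+\E\left[\frac{U_i^2}{v_i}\right]
\le C\big(\epsilon_n+\E[P_{ii}]\big)+C\sqrt{\E|U_i|}~\to~0 .
\end{equation*}

{\it Sufficiency for $I(\gamma)=\alpha$.} The constants in the previous step do not depend on $\gamma$ or $\theta$. Choose $\gamma_n\uparrow\gamma$, $\gamma_n<\gamma$, and $\theta_n\in(I(\gamma_n),\alpha)$, varying so slowly that $\epsilon_n+\delta_n\to0$ still holds. The redrawn profiles for $\gamma$ and $\gamma_n$ can be coupled so that each factor differs with probability at most $\gamma-\gamma_n$. Jensen's inequality and \eqref{moments} give $\E[(\mu_i^\gamma-\mu_i^{\gamma_n})^2/v_i]\le C(\gamma-\gamma_n)\to0$. This completes the proof.
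\EndProof}

\subsection{The optimal error beyond the capacity}
If the true tariff is not attainable, a pool might try to do better than to flatten it. We examine this for uniform $\nu$ and $\alpha<\log\ell$. Let $r\in(0,1)$ solve $I(r)=\alpha$. In this case $|\bx(\ba)|^2=q$ for all $\ba$, so that $s_i=\eta_i-\beta_0$ has law ${\cal N}(0,\tau^2)$, given the profiles.

Under the log-link with $V(\mu)=\mu^p$, a given relative mispricing enters \eqref{risk} with the factor $e^{(2-p)\beta_0}/\varphi$. We remove this factor and define
\begin{equation*}
S(\hmu)=\frac1n\sum_{i=1}^n\E\left[\varphi e^{(p-2)\beta_0}\,\frac{(\hmu_i-\mu_i)^2}{v_i}\right],\qquad
S^*=\inf_{\hmu\text{ sabotage-free}}S(\hmu),\qquad\omega=\frac{\E[e^{(2-p)\beta_0}]}{\varphi}.
\end{equation*}
The number $\omega$ is the signal-to-noise ratio of a single policy. In the Poisson case it is the expected base claim frequency.

\begin{theo}\label{theo optimal}
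In the setting of Theorem \ref{theo capacity}, let $\nu$ be uniform and $\alpha<\log\ell$. Let $P$ be the matrix constructed there for $\gamma=r$.
\begin{itemize}
\item[(a)] For Gaussian losses with identity link,
\begin{equation*}
R^*~\to~z^*=\frac{(1-r)^2\tau^2}{\varphi+(1-r)^2\tau^2},
\end{equation*}
and the rule $z^*\bY+(1-z^*)P\bY$ attains this limit.
\item[(b)] For Tweedie losses with power $p\ge1$ and log-link, we have $S(P\bY)\to B$, where
\begin{equation*}
B=e^{(2-p)^2\tau^2/2}\left(e^{(1-r)(2p-1-r)\tau^2}-2e^{(1-r)(p-1)\tau^2}+1\right).
\end{equation*}
With a constant $C_0$ that only depends on $p$, $\tau$ and $r$,
\begin{equation*}
B-C_0\left(\sigma^{-1}+\sqrt\omega\right)~\le~\liminf_{n\to\infty}S^*~\le~\limsup_{n\to\infty}S^*~\le~B .
\end{equation*}
\end{itemize}
\end{theo}

{\bf Discussion of Theorem \ref{theo optimal}:}
\begin{itemize}
\item The rule in (a) is a credibility formula. Each member retains the share $z^*$ of the own loss, even in the limit of a large pool, and the variance $(1-r)^2\tau^2$ of the unattainable part of the tariff plays the role of the variance between risks.
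\item By (b), the flattened tariff is asymptotically optimal among all sabotage-free rules in the regime $\sigma\to\infty$, $\omega\to0$, taken after $n\to\infty$. We do not determine the exact limit for fixed $\sigma$ and $\omega$.
\item Part (a) shows that both exponents in \eqref{two sided} are sharp. Take $b=0$, $\sigma=\varphi=1$ and $\tau\le1$, so that $L$ is fixed. A single class has $D\le4\tau^2$, and $z^*$ is of order $\tau^2$ as $\tau\downarrow0$. So the exponent $1$ cannot be raised. Next, let $\tau=1$. By \eqref{overlap} below, all but a vanishing share of the members have distance at least $2(1-r)-o(1)$ from everybody else. Any classification with at most $n/4$ classes then has $D\ge(1-r)/2-o(1)$, whereas $z^*\le(1-r)^2$. Letting $r\uparrow1$ shows that the exponent $2$ cannot be lowered.
\end{itemize}

{\Beweis
{\bf Proof of Theorem \ref{theo optimal}.}
Write $\bx_i=\bx(\bA_i)$ and $\rho_{ij}=\langle\bx_i,\bx_j\rangle/q\le\rho_{ii}=1$. Fix $r'\in(r,1)$. The function $\log k_{r'}(a,a')$ is an increasing affine function of $\langle\bc(a),\bc(a')\rangle/(\ell-1)=(\ell\,{\bf 1}_{\{a=a'\}}-1)/(\ell-1)$. Under the density $k_{r'}$, these two functions have means $I(r')$ and $r'$. Thus, for $\gamma'=r'$ and $\theta=I(r')>\alpha$, the bound \eqref{isolation} reads as
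\begin{equation}\label{overlap}
{\cal E}_i=\left\{\rho_{ij}\le r'\text{ for all $j\ne i$}\right\},\qquad\p[{\cal E}_i^c]\to0 .
\end{equation}
Denote by $\E'$ the expectation given the profiles. Let $\partial_0$ be the derivative in $\beta_0$, and let $\partial_i$ be the derivative in the direction $(0,\bx_i/q)$. Then $\partial_is_i=1$. Lemma \ref{lemma matrix} and Gaussian integration by parts give
\begin{equation}\label{directions}
\partial_0F_i=\sum_jJ_{ij}d_j,\qquad\partial_iF_i=\sum_jJ_{ij}d_j\rho_{ij},\qquad
\E'[s_ih]=\tau^2\,\E'[\partial_ih],
\end{equation}
for continuously differentiable $h(\bbeta)$ such that $h$ and $\nabla h$ grow at most exponentially.

\medskip

(a) Here $d_i=1$ and $v_i=\varphi$, and the columns of $\Pi$ sum to one. It suffices to consider rules with $R\le1$. By \eqref{directions}, $\E'[s_i(\mu_i-F_i)]=\tau^2(1-\sum_j\Pi_{ij}\rho_{ij})$. The Cauchy--Schwarz inequality and \eqref{J properties} show that $R_i=\E'[(\hmu_i-\mu_i)^2]/\varphi$ satisfies
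\begin{equation*}
R_i\ge\Pi_{ii}^2+\frac{\tau^2}{\varphi}\Big(1-\sum_j\Pi_{ij}\rho_{ij}\Big)^2 .
\end{equation*}
Moreover,
\begin{equation*}
\sum_j\Pi_{ij}\rho_{ij}\le\Pi_{ii}+r'\sum_{j\ne i}\Pi_{ij}+{\bf 1}_{{\cal E}_i^c}\sum_j\Pi_{ij} .
\end{equation*}
By \eqref{Pi properties} with $\bu=\be_1$, we have $\sum_j\Pi_{ij}\le1+C\sqrt{R_i}$. So the last term, averaged over $i$ and the profiles, tends to zero. Set $z=n^{-1}\sum_i\E[\Pi_{ii}]\in[0,1]$. Since $\sum_{i,j}\Pi_{ij}=n$, the average of $1-\sum_j\Pi_{ij}\rho_{ij}$ is at least $(1-r')(1-z)-o(1)$. Jensen's inequality gives
\begin{equation*}
R\ge z^2+(1-z)^2(1-r')^2\tau^2/\varphi-o(1).
\end{equation*}
Minimize over $z$, and let $n\to\infty$ and then $r'\downarrow r$. This proves $\liminf R^*\ge z^*$. Conversely, $\mu_i^r-\mu_i=-(1-r)s_i$. By Theorem \ref{theo capacity}, the sabotage-free rule $z\bY+(1-z)P\bY$ has limiting error $z^2+(1-z)^2(1-r)^2\tau^2/\varphi$, which equals $z^*$ for $z=z^*$.

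\medskip

(b) {\it Upper bound.} Let $s\sim{\cal N}(0,\tau^2)$ have density $\chi$, and set $f(s)=e^{rs+(1-r^2)\tau^2/2}$. The Gaussian moment generating function gives $\E[f]=\E[e^s]$ and $\E[(f-e^s)^2e^{-ps}]=B$. Note also that
\begin{equation*}
S(\hmu)=\frac1n\sum_i\E[S_i],\qquad S_i=\E'\left[(e^{-\beta_0}\hmu_i-e^{s_i})^2e^{-ps_i}\right].
\end{equation*}
The sufficiency proof of Theorem \ref{theo capacity} is unchanged if $1/v_i$ is multiplied by $\varphi e^{(p-2)\beta_0}$, because this factor has all moments. It therefore suffices to compute the limit of $S(\mu^r)$. Let $\bx',\bx''$ belong to two conditionally independent redrawn versions of $\bA_1$. Integrating over the prior, we get
\begin{equation*}
S(\mu^r)=\E\left[e^{\frac{\tau^2}{2q}|\bx'+\bx''-p\bx_1|^2}\right]
-2\,\E\left[e^{\frac{\tau^2}{2q}|\bx'+(1-p)\bx_1|^2}\right]+e^{(2-p)^2\tau^2/2}.
\end{equation*}
In probability, $\langle\bx_1,\bx'\rangle/q$ and $\langle\bx_1,\bx''\rangle/q$ tend to $r$, and $\langle\bx',\bx''\rangle/q$ tends to $r^2$. Bounded convergence gives the limit $B$.

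\medskip

{\it A multiplier for the no-sabotage condition.} In the rest of the proof, $C$ only depends on $p$, $\tau$ and $r$. Set $w(s)=(f(s)-e^s)e^{-ps}$ and $\lambda=\E[wf]/\E[f]$. The function $f-e^s$ changes sign once, from positive to negative, at some point $s_0$. Since it has mean zero and $p\ge1$,
\begin{equation*}
\E[wf]=B+\E\left[(f-e^s)\big(e^{(1-p)s}-e^{(1-p)s_0}\big)\right]>0 .
\end{equation*}
Thus, $\lambda>0$. The function $w=e^{(1-p)s}(fe^{-s}-1)$ decreases strictly from $\infty$ to $0$ on $(-\infty,s_0]$, and it is negative afterwards. Hence, $w-\lambda$ changes sign once, from positive to negative. Because $\E[(w-\lambda)f]=0$, it follows that
\begin{equation*}
\psi(s)=\frac1{f(s)\chi(s)}\int_{-\infty}^s(w(t)-\lambda)f(t)\chi(t)\,dt~\ge~0,
\qquad\psi'+r\psi-\frac{s}{\tau^2}\psi=w-\lambda .
\end{equation*}
For $s\ge0$ we have $\psi(s)=-\int_0^\infty(w(s+t)-\lambda)e^{rt-st/\tau^2-t^2/(2\tau^2)}dt$, and the defining integral gives the analogous formula for $s\le0$. Therefore, $|\psi(s)|+|\psi'(s)|\le Ce^{C|s|}$.

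\medskip

{\it Lower bound.} It suffices to consider sabotage-free rules with $S(\hmu)\le B$. Set $H_i=e^{-\beta_0}F_i$, and evaluate $f$, $w$ and $\psi$ at $s_i$. Jensen's inequality and the convexity of the square give
\begin{equation*}
S_i\ge\E'\left[(H_i-e^{s_i})^2e^{-ps_i}\right]\ge B+2\,\E'[w\,(H_i-f)] .
\end{equation*}
The balance property implies $\sum_iF_i=\sum_i\mu_i$, and thus $\sum_i\E'[H_i-f]=0$. We may therefore replace $w$ by $w-\lambda$ in the sum over $i$, and we obtain
\begin{equation}\label{tangent}
S(\hmu)\ge B+\frac2n\sum_i\E[W_i],\qquad W_i=\E'[(w-\lambda)H_i] .
\end{equation}
For any random variable $U$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
|\E'[UH_i]|\le\sqrt{\E'[U^2e^{ps_i}]}\;\big(C+\sqrt{S_i}\big).
\end{equation}
In particular, $|W_i|\le C(1+\sqrt{S_i})$. The differential equation for $\psi$, and \eqref{directions} with $h=\psi H_i$, give $W_i=\E'[\psi(rH_i-\partial_iH_i)]$. Integration by parts in $\beta_0$ gives $\E'[\psi e^{-\beta_0}\partial_0F_i]=\E'[\psi H_i(1+(\beta_0-b)/\sigma^2)]$. Combining these identities with \eqref{directions} and $d_j=\mu_j$, we find
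\begin{equation*}
W_i=\E'\Big[\psi e^{-\beta_0}\sum_jJ_{ij}\mu_j(r'-\rho_{ij})\Big]
-\E'\Big[\psi H_i\Big(r'-r+r'\,\frac{\beta_0-b}{\sigma^2}\Big)\Big].
\end{equation*}
By \eqref{CS}, the second expectation is at most $C(r'-r+\sigma^{-1})(1+\sqrt{S_i})$. On ${\cal E}_i$, the first one is at least $-\E'[\psi e^{s_i}J_{ii}]$, because $\psi\ge0$ and $J_{ij}\ge0$. By \eqref{J properties}, $S_i\ge\E'[\varphi e^{(p-2)\beta_0}J_{ii}^2]$. Since $s_i$ and $\beta_0$ are independent, the Cauchy--Schwarz inequality gives $\E'[\psi e^{s_i}J_{ii}]\le C\sqrt{\omega S_i}$. Altogether,
\begin{equation*}
W_i\ge-C\left(r'-r+\sigma^{-1}+\sqrt\omega+{\bf 1}_{{\cal E}_i^c}\right)\big(1+\sqrt{S_i}\big).
\end{equation*}
Insert this into \eqref{tangent}, and use $S(\hmu)\le B$, \eqref{overlap} and the Cauchy--Schwarz inequality. Letting $n\to\infty$ and then $r'\downarrow r$ completes the proof.
\EndProof}

\section{Conclusions}
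The balance property turns a fitted regression model into a risk sharing rule. We have studied how much of the statistical benefit of the model remains if the rule must also be sabotage-free. Under Model Assumptions \ref{model}, such a pool can achieve a vanishing error only if plain tariff classes can, and with a fixed number of large cells its total error is asymptotically the number of cells. With many i.i.d.~categorical rating factors and an isotropic prior, the pool has capacity $\log n$, and this capacity determines exactly which flattened tariffs it can charge.

For the design of a pool this leaves a choice. The pool can learn a detailed tariff from the losses that it shares and accept that some members gain from the losses of others. It can exclude such gains and accept cross-subsidies or retentions. Or it can take its tariff from data that do not enter the current settlement.

Our results concern one period, conditionally independent losses and unit case weights. The exact optimal error for log-link models with informative individual losses remains open. So does the multi-period problem, in which today's losses affect tomorrow's tariff.

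\end{document}
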